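# Rounding the Rounding Errors: Asymptotically Optimal Constants for Double-Word Arithmetic and Limit Laws at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiword algorithms compute with rounding errors, so their own errors are roundings of roundings. We show that, as the precision $p$ grows, these nested errors are governed by equidistribution on nilmanifolds. We assume binary round-to-nearest, ties-to-even arithmetic with unbounded exponents and unit roundoff $u=2^{-p}$.

We determine the asymptotically optimal worst-case errors of the two standard double-word divisions. They are $8.5u^2$ for DWDivDW2, and $6.75u^2$ or $7.25u^2$ for DWDivDW3, depending on its final multiplication. The previous bounds were $15u^2$ and $9.8u^2$. We also determine the optimal constants of the six complex multiplications of Stloukal and Jézéquel, and the optimal coefficient of the condition number in all their complex multiplications and divisions.

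The method applies at every order in $u$. Consider a straight-line program of rounded rational operations that never divides by a quantity vanishing identically in exact arithmetic. For random inputs with a density, every polynomial condition on the computed values has a limiting probability along suitable residue classes of $p$. This limit is computable for uniform inputs on a rational box.

## 1 Introduction

Double-word (DW) arithmetic lets hardware with fast low-precision units deliver higher precision. Its error bounds are proved one rounding at a time, and their sharpness is usually judged by searching for bad inputs.

The two approaches can disagree widely. For the divisions DWDivDW2 and DWDivDW3, the bounds of [2, 3] are $15u^2$ and $9.8u^2$, while the largest errors reported in [2] are about $8.465u^2$ and $5.922u^2$. Stloukal and Jézéquel [1] recently bounded the errors of complex DW multiplication and division by $(\alpha\kappa+\beta)u^2$, where $\kappa$ is the condition number of a sum of two products. A search over $2\cdot10^{11}$ candidates left a gap in every variant. They list tighter division bounds and longer expansions as open directions.

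Closing such gaps requires knowing which combinations of rounding errors occur. The errors are not free, since ties and trailing zeros couple them. First-order asymptotics do not answer the question either: low words vanish in exact arithmetic, and the errors of interest arise when low words are multiplied and rounded again. These errors are nested fractional parts such as $\{2^pf\,\{2^pg\}\}$, and we analyse them as such.

We obtain the following results.

- **Division.** The asymptotically optimal constant is $17/2$ for DWDivDW2. For DWDivDW3 it is $27/4$ in the original version and $29/4$ in the version of [1].
- **Complex multiplication.** We find the asymptotically optimal constant of all six variants. Omitting normalization raises the constant of the Madd variant from $13/2$ to $7$, an effect that the search in [1] did not detect.
- **Ill-conditioned inputs.** The optimal coefficient $\alpha$, for both complex multiplication and complex division, is $6$ for sloppy addition of unnormalized products and $9/2$ otherwise. With normalized products, sloppy addition thus has the same coefficient as an exact addition.
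- **A limit law at every order.** For fixed rational straight-line programs that do not divide by pure rounding noise, errors on random inputs have limit laws at every scale $u^k$, along residue classes of $p$. Error-free transformations, exact cancellations and any fixed number of words are allowed.

Sections 2 and 3 fix the notation and the algorithms. Section 4 proves the equidistribution results, and Section 5 the general limit law. Sections 6–8 determine the optimal constants and do not depend on Sections 4.2 and 5. Section 9 discusses earlier work.

## 2 Notation and preliminaries

### 2.1 Notation

Let $\mathbb F$ be the set of binary floating-point numbers of precision $p$ with unbounded exponent, and let $\mathrm{RN}$ round to nearest, ties to even. Put $N=2^p=1/u$ and $\operatorname{ufp}(x)=2^{\lfloor\log_2|x|\rfloor}$, with $\operatorname{ufp}(0)=0$. The fractional part of $t$ is $\{t\}$. A DW number is a sum $X=x_h+x_\ell$ of two elements of $\mathbb F$ with $x_h=\mathrm{RN}(X)$.

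We use the following elementary facts without comment.

- If $|w|\le2^{k+1}u$, then $|\mathrm{RN}(w)-w|\le2^ku^2$.
- A floating-point number of magnitude at least $2^ku$ is a multiple of $2^{k+1}u^2$.
- Let $w$ be a multiple of $2^ku^2$. If $|w|\le2^ku$, then $w\in\mathbb F$. If $|w|\le2^{k+1}u$, then either $w\in\mathbb F$, or $w$ is a tie and $\mathrm{RN}(w)$ is a multiple of $2^{k+2}u^2$.

The precision is assumed large, and $A\lesssim B$ means $A\le B+O(u)$ with an absolute implied constant.

An error has **optimal constant** $C$ if it is at most $Cu^2+O(u^3)$ for all inputs and if, for every $\epsilon>0$ and every sufficiently large $p$, it exceeds $(C-\epsilon)u^2$ for some input.

Throughout, $\xi\in\mathbb R^n$ is a random vector with a density that does not depend on $p$.

### 2.2 Nilmanifolds

Let $H$ be a connected, simply connected nilpotent Lie group with Lie algebra $\mathfrak h$, and let $\Lambda$ be a lattice in $H$. The compact space $H/\Lambda$ carries a Haar probability measure. A *horizontal character* is a continuous homomorphism $\chi:H\to\mathbb R$ with $\chi(\Lambda)\subset\mathbb Z$. We identify it with a linear form on $\mathfrak h$ vanishing on $[\mathfrak h,\mathfrak h]$.

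**Theorem 2.1 (Green and Tao [6, Theorem 1.16]).** *Fix $H$, $\Lambda$, an integer $d\ge1$, a continuous function $F$ on $H/\Lambda$, and $\epsilon>0$. There are a constant $C$ and a finite set of nonzero horizontal characters with the following property. Let $L\ge1$, and let $g:\mathbb Z\to H$ have a polynomial of degree at most $d$ as its logarithm. Then either*
$$\Big|\frac1L\sum_{l=1}^LF(g(l)\Lambda)-\int F\Big|\le\epsilon,$$
*or some $\chi$ in the set satisfies $\operatorname{dist}\big(\chi(g(1))-\chi(g(0)),\mathbb Z\big)\le C/L$.*

To obtain this form from [6], take the filtration that repeats each term of the lower central series $d$ times, and approximate $F$ by a Lipschitz function.

## 3 Arithmetic operators on double-word numbers

TwoSum, FastTwoSum and TwoProd return a rounded sum or product together with its exact error.

### 3.1 Addition

Let $(s_h,s_\ell)=\mathrm{TwoSum}(x_h,y_h)$ and $(t_h,t_\ell)=\mathrm{TwoSum}(x_\ell,y_\ell)$.

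- **Sloppy.** Return $\mathrm{FastTwoSum}(s_h,\mathrm{RN}(s_\ell+t_h))$. The word $t_\ell$ is not needed.
- **Accurate.** Set $c=\mathrm{RN}(s_\ell+t_h)$ and $(v_h,v_\ell)=\mathrm{FastTwoSum}(s_h,c)$. Return $\mathrm{FastTwoSum}(v_h,\mathrm{RN}(t_\ell+v_\ell))$.
- **Madd** [4]. Set $c=\mathrm{RN}(s_\ell+t_\ell)$ and $(v_h,v_\ell)=\mathrm{FastTwoSum}(s_h,t_h)$. Return $\mathrm{FastTwoSum}(v_h,\mathrm{RN}(c+v_\ell))$.

These calls to FastTwoSum are exact if $p\ge6$, $|x_\ell|\le ou|x_h|$ and $|y_\ell|\le ou|y_h|$, where $1\le o\le1/(8u)-2$. See [5] and [1, Section 4.1].

### 3.2 Multiplication

**DWTimesDW2** [2] computes
$$(c_h,c_1)=\mathrm{TwoProd}(x_h,y_h),\quad t_\ell=\mathrm{RN}(x_hy_\ell),\quad c_2=\mathrm{RN}(x_\ell y_h+t_\ell),\quad c_3=\mathrm{RN}(c_1+c_2).$$
The *unnormalized* product is $(c_h,c_3)$, and the *normalized* product is $\mathrm{FastTwoSum}(c_h,c_3)$. **DWTimesDW3** uses $t_\ell=\mathrm{RN}(x_hy_\ell+\mathrm{RN}(x_\ell y_\ell))$ instead.

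### 3.3 Division

**DWDivDW2** [2], with its subroutine expanded, is:

1. $t=\mathrm{RN}(x_h/y_h)$, $(c_h,c_1)=\mathrm{TwoProd}(y_h,t)$, $c_2=\mathrm{RN}(ty_\ell)$.
2. $(g_h,g_\ell)=\mathrm{FastTwoSum}(c_h,c_2)$, $c_3=\mathrm{RN}(c_1+g_\ell)$, $(r_h,r_\ell)=\mathrm{FastTwoSum}(g_h,c_3)$.
3. $\delta_\ell=\mathrm{RN}(x_\ell-r_\ell)$, $\delta=\mathrm{RN}((x_h-r_h)+\delta_\ell)$.
4. Return $\mathrm{FastTwoSum}(t,\mathrm{RN}(\delta/y_h))$.

**DWDivDW3** [2] is:

1. $t=\mathrm{RN}(1/y_h)$, $(r_h,r_\ell)=\mathrm{FastTwoSum}(1-ty_h,-\mathrm{RN}(ty_\ell))$.
2. $(\delta_h,\delta_\ell)=\mathrm{DWTimesFP3}(r_h,r_\ell,t)$, a DW number equal to $t(r_h+r_\ell)(1+O(u^2))$.
3. $(s_h,s_\ell)=\mathrm{TwoSum}(\delta_h,t)$, $v=\mathrm{RN}(s_\ell+\delta_\ell)$, $(m_h,m_\ell)=\mathrm{FastTwoSum}(s_h,v)$.
4. Return the product of $(x_h,x_\ell)$ by $(m_h,m_\ell)$, computed with DWTimesDW3 in [2] and with DWTimesDW2 in [1].

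The operations $x_h-r_h$ and $1-ty_h$, and all calls to FastTwoSum, are exact [2].

## 4 Equidistribution of nested fractional parts

### 4.1 Dilated families

**Lemma 4.1.** *Let $h(\xi,N)=\exp\sum_{k=1}^DN^kY_k(\xi)$, where the $Y_k$ are rational maps into $\mathfrak h$. Suppose that, for each nonzero horizontal character $\chi$, some $\chi(Y_k)$ is nonconstant. Then, as $N\to\infty$, the pair $(\xi,h(\xi,N)\Lambda)$ converges in law to the product of the law of $\xi$ and Haar measure.*

*Proof.* There are countably many characters. We can therefore choose a direction $w\in\mathbb R^n$ such that $\partial_w\chi(Y_k)\not\equiv0$ whenever $\chi(Y_k)$ is nonconstant. Almost every $\xi$ avoids the poles of the $Y_k$ and the zeros of all these derivatives. Fix such a point, and put
$$\tau=N^{-D-1},\qquad L=\lfloor N^{D+1/2}\rfloor.$$

Obtain $g(l)$ from $h(\xi+l\tau w,N)$ by replacing each $Y_k$ with its Taylor polynomial of degree $d$ at $\xi$. For $0\le l\le L$, both logarithms are $O(N^D)$, and they differ by $O(N^{D-d/2})$. The Baker–Campbell–Hausdorff formula is a polynomial. Hence, for a sufficiently large fixed $d$, the element $h(\xi+l\tau w,N)g(l)^{-1}$ tends to the identity uniformly in $l$.

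Let $\chi\ne0$, and let $k\ge1$ be the largest index with $\chi(Y_k)$ nonconstant. Then
$$\chi(g(1))-\chi(g(0))\sim\tau N^k\,\partial_w\chi(Y_k)(\xi).$$
This tends to zero, while its absolute value times $L$ tends to infinity. The second alternative of Theorem 2.1 is therefore impossible for large $N$. For every continuous $F$, we obtain
$$\frac1L\sum_{l=1}^LF\big(h(\xi+l\tau w,N)\Lambda\big)\longrightarrow\int F.$$

Multiply by any $\varrho\in L^1(\mathbb R^n)$ and integrate, using dominated convergence. The shifts $l\tau w$ tend to zero uniformly, and translation is continuous in $L^1$. Thus $\int\varrho(\xi)F(h(\xi,N)\Lambda)\,d\xi\to\int\varrho\int F$, which proves the lemma. ∎

### 4.2 Arbitrary depth

A *bracket list* is a sequence of polynomials $P_i\in\mathbb Q(\xi)[z_1,\dots,z_{i-1}]$, for $1\le i\le s$. It defines integers $I_i$ and numbers $\theta_i\in[0,1)$ recursively by
$$NP_i(\xi,\theta_1,\dots,\theta_{i-1})=I_i+\theta_i.$$
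We regard $I$ as a vector of 2-adic integers, because its last bits will decide ties. A *cell* is a subset of $\mathbb R^n\times[0,1)^s\times\mathbb Z_2^s$ defined by a semialgebraic condition on $(\xi,\theta)$ and a congruence on $I$ modulo a power of two.

**Proposition 4.2.** *For each bracket list there are an integer $T\ge1$ and probability measures $\mu_r$ on $[0,1)^s\times\mathbb Z_2^s$ such that, for every cell $\mathcal C$,*
$$\mathbb P\big((\xi,\theta,I)\in\mathcal C\big)\longrightarrow\big(\operatorname{law}(\xi)\otimes\mu_r\big)(\mathcal C)\qquad(p\to\infty,\ p\equiv r\bmod T).$$
*The limit is computable if $\mathcal C$ is defined over $\mathbb Q$ and $\xi$ is uniform on a rational box.*

Cells of lower dimension are allowed. This is stronger than weak convergence, and it is what allows us to treat exact cancellations.

*Proof.* **Step 1: a nilpotent group.** Give each $z_i$ a positive integer weight $w_i$ exceeding the weighted degree of $P_i$. Let $G$ be the group, under composition, of the maps
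$$z\longmapsto\big(z_i+Q_i(z_1,\dots,z_{i-1})\big)_{i\le s},$$
where $Q_i$ is a real polynomial of weighted degree less than $w_i$.

This group acts faithfully by unipotent matrices on the polynomials of weighted degree at most $\max w_i$. The coefficients of the $Q_i$ are global coordinates on $G$. Thus $G$ is connected, simply connected and nilpotent, and its product, inverse, exponential and logarithm are polynomial maps over $\mathbb Q$. Let $\Gamma_L$ be the subgroup in which all coefficients of the $Q_i$ lie in $2^L\mathbb Z$.

By triangularity, each $\phi\in G$ determines a unique point $\Theta(\phi)\in[0,1)^s$ with $\phi^{-1}(\Theta(\phi))\in\mathbb Z^s$. This point, and the integer vector modulo $2^L$, depend only on $\phi\Gamma_L$. On a bounded semialgebraic subset of $G$ the integer vector takes finitely many values, so both are semialgebraic functions there.

Take for $\phi(\xi,N)$ the inverse of $z\mapsto(z_i-NP_i(\xi,z))_i$. Then $\Theta(\phi)=\theta$ and $\phi^{-1}(\theta)=-I$.

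**Step 2: factorization.** We maintain a factorization $\phi=h\gamma$ with the following properties. The logarithm of $h$ lies in a rational subalgebra $\mathfrak h$ and has coordinates in $N\mathbb Q(\xi)[N]$. The logarithm of $\gamma$ has coordinates in $N\mathbb Q[N]$. Initially $h=\phi$, $\gamma=1$, and $\mathfrak h$ is the Lie algebra of $G$.

Suppose that a nonzero rational linear form $\chi$ on $\mathfrak h$ vanishes on $[\mathfrak h,\mathfrak h]$, and that $\chi(\log h)=a(N)$ does not depend on $\xi$. Choose a rational $Y\in\mathfrak h$ with $\chi(Y)=1$, and replace
$$h\to h\exp(-a(N)Y),\qquad\gamma\to\exp(a(N)Y)\gamma,\qquad\mathfrak h\to\ker\chi.$$
The dimension drops, so eventually no such form exists. Put $H=\exp\mathfrak h$.

**Step 3: periodicity.** The coordinates of $\gamma(N)^{-1}\gamma(N+t)$ are rational polynomials in $(N,t)$ divisible by $t$. If $q$ is a common denominator, then $\gamma(N)\Gamma_L$ depends only on $N$ modulo $q2^L$.

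Let $T$ be the order of $2$ modulo the odd part of $q$. For fixed $L$ and $r$, and all large $p\equiv r\bmod T$, we have $\gamma(N)\Gamma_L=\gamma_0\Gamma_L$ with a fixed rational $\gamma_0\in G$.

**Step 4: coordinates.** Take a rational strong Mal'cev basis $Y_1,\dots,Y_d$ of $\mathfrak h$, and put
$$\psi(\omega)=\exp(\omega_1Y_1)\cdots\exp(\omega_dY_d).$$
After multiplying the basis by a sufficiently divisible integer, $\Lambda=\psi(\mathbb Z^d)$ is a lattice in $H$. Moreover $\psi([0,1)^d)$ is a fundamental domain on which Lebesgue measure is Haar measure [7, Chapter 5]. The same scaling ensures $\Lambda\subset\gamma_0\Gamma_L\gamma_0^{-1}$, because the coordinates of $\gamma_0^{-1}\exp(tY_i)\gamma_0$ are rational polynomials vanishing at $t=0$.

Write $h\Lambda=\psi(\omega)\Lambda$ with $\omega\in[0,1)^d$. Horizontal characters of $H/\Lambda$ are rational forms. By Step 2 and Lemma 4.1, $\omega$ is therefore asymptotically uniform and independent of $\xi$.

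We have the exact identity $\phi\Gamma_L=\psi(\omega)\gamma_0\Gamma_L$. By Step 1, membership in a cell of modulus $2^L$ is thus a semialgebraic condition on $(\xi,\omega)$ that does not depend on $p$. Its boundary is Lebesgue null, so its probability converges.

The limit laws for different $L$ are consistent, since they agree on boxes, and so they define $\mu_r$. All the constructions above are effective. The volume of a bounded semialgebraic set over $\mathbb Q$ can be computed to any accuracy by inner and outer grid approximations. ∎

We will use one consequence. Let $W=\sum_tW_t(\xi,z)U^t\in\mathbb Q(\xi)[z,U]$. Then

> **(Sign rule)** With probability tending to one, $W(\xi,\theta,u)$ has the sign of the first nonzero coefficient $W_t(\xi,\theta)$, and is zero if there is none.

Indeed, the cells $\{0<|W_t|<\epsilon\}$ and $\{|W_t|>1/\epsilon\}$ decrease to the empty set as $\epsilon\to0$. Their limiting probabilities therefore tend to zero in every residue class. Outside these cells, the rule holds for all small $u$.

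### 4.3 Depth two

For DW algorithms we need an explicit independent family.

**Proposition 4.3.** *Let $f_1,\dots,f_m\in\mathbb Q(\xi)$, with $1,f_1,\dots,f_m$ linearly independent over $\mathbb Q$. As $p\to\infty$, the phases*
$$Nf_i,\qquad N^2f_i,\qquad Nf_i\{Nf_j\}\quad(i<j),$$
*taken modulo $16$, become uniform, mutually independent, and independent of $\xi$.*

*Proof.* Let $H$ consist of the triples $\big((a_i),(b_i),(c_{ij})_{i<j}\big)$, with product
$$(a,b,c)(a',b',c')=\big(a+a',\ b+b',\ (c_{ij}+c'_{ij}+a_ia'_j)\big).$$
Let $\Lambda$ consist of the triples with coordinates in $16\mathbb Z$. Horizontal characters are rational linear forms in $(a,b)$, so Lemma 4.1 applies to $h=(Nf_i,N^2f_i,N^2f_if_j)$.

The map $(a,b,c)\mapsto(a,b,c_{ij}-a_i\lfloor a_j\rfloor)\bmod16$ is invariant under right multiplication by $\Lambda$. It is continuous almost everywhere, and it sends Haar measure to the uniform measure. Its value at $h$ is the stated family. ∎

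The restriction $i<j$ is necessary, because
$$Nf\{Ng\}+Ng\{Nf\}\equiv N^2fg+\{Nf\}\{Ng\}\pmod1.$$

**Lemma 4.4 (steering).** *Let $\Phi_1,\dots,\Phi_k$ be distinct phases from Proposition 4.3. Fix a point $\xi^*$ near which the density is positive, and targets $\Psi_i^*\in\mathbb R/16\mathbb Z$. Suppose that quantities $\Psi_i$ satisfy*
$$\Psi_i\equiv\Phi_i+\psi_i(\xi,\Psi_1,\dots,\Psi_{i-1})+O(u)\pmod{16}$$
*whenever $\xi,\Psi_1,\dots,\Psi_{i-1}$ lie in fixed neighbourhoods of their targets, with $\psi_i$ continuous and independent of $p$. Then each neighbourhood of $(\xi^*,\Psi^*)$ contains $(\xi,\Psi)$ with probability bounded away from zero for large $p$.*

*Proof.* Put $\Phi_i^*=\Psi_i^*-\psi_i(\xi^*,\Psi_1^*,\dots,\Psi_{i-1}^*)$. By induction on $i$, the vector $\Psi$ is close to $\Psi^*$ when $(\xi,\Phi)$ is close to $(\xi^*,\Phi^*)$ and $u$ is small. Now apply Proposition 4.3. ∎

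We then say that $\Phi_i$ *steers* $\Psi_i$.

## 5 Rounding errors at every order

A *program* is a finite sequence of instructions
$$v_j=\mathrm{RN}(A_j/B_j),\qquad A_j,B_j\in\mathbb Z[\xi,u,v_1,\dots,v_{j-1}].$$
A division by zero may return any value. The instructions include the four operations, fused operations, rational constants, and the conversion of a real input into a fixed number of words.

The *ideal value* $f_j\in\mathbb Q(\xi)$ is obtained by removing all roundings and setting $u=0$. The program is *regular* if no $B_j(\xi,0,f_1,\dots,f_{j-1})$ is the zero function. Values with $f_j=0$, such as low words, may be added and multiplied freely. All algorithms of Section 3 are regular.

A *property* is a Boolean combination of conditions $W>0$ and $W=0$, with $W\in\mathbb Z[\xi,u,v]$. Examples are that a given FastTwoSum is exact, that an output is correctly rounded, or that its relative error exceeds $7u^4$.

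**Theorem 5.1.** *For every regular program there is an integer $T\ge1$ such that the following hold as $p\to\infty$ in any fixed residue class modulo $T$.*

1. *The probability of every property converges. If $\xi$ is uniform on a rational box, the limit can be computed to any prescribed accuracy.*
2. *For each $W\in\mathbb Q(\xi)[u,v]$ there are a random order $K\in\mathbb N\cup\{\infty\}$ and a random real $E\ne0$ with the following properties. First, $\mathbb P(W=0)\to\mathbb P(K=\infty)$. Second, for every integer $k$, the variable $W/u^k$ converges in law on $[-\infty,\infty]$ to the variable equal to $0$ if $K>k$, to $E$ if $K=k$, and to $\operatorname{sign}(E)\,\infty$ if $K<k$.*

A period is unavoidable: the sign of $\mathrm{RN}(1/3)-1/3$ depends on the parity of $p$.

The proof runs the program symbolically, with $u$ replaced by a positive infinitesimal $U$.

**Lemma 5.2.** *For every regular program one can construct a bracket list and enumerate a countable partition into cells defined over $\mathbb Q$, omitting only a proper algebraic set of inputs. Each cell $\mathcal C$ carries polynomials $V_j\in\mathbb Q(\xi)[z,U]$ such that*
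$$\mathbb P\big((\xi,\theta,I)\in\mathcal C\ \text{and}\ v_j\ne V_j(\xi,\theta,u)\text{ for some }j\big)\longrightarrow0.$$

*Proof.* We use induction on the number of instructions and maintain three further conditions:

- $V_j|_{U=0}=f_j$;
- the degrees in $U$ are bounded independently of the cell;
- the coefficients of the powers of $U$ lie in the $\mathbb Z[\frac12]$-span of a finite set $\mathcal B\subset\mathbb Q(\xi)[z]$ that is independent of the cell.

Consider the next instruction $\mathrm{RN}(A/B)$, with ideal value $f$. Substitute the $V_j$. The constant term of the denominator is a nonzero function $B_0\in\mathbb Q(\xi)$. Discard its zeros, and those of $f$ if $f\ne0$. We obtain a rational function of $U$ with an expansion
$$w=\sum_{t\ge0}W_t(\xi,z)U^t,\qquad W_0=f.$$

The numerator has degree at most some $D$ that is independent of the cell. The coefficients $W_0,\dots,W_D$ lie in the $\mathbb Z[\frac12]$-span of a fixed finite set $\mathcal B'$, consisting of products of boundedly many factors from $\mathcal B\cup\{\xi_1,\dots,\xi_n,1/B_0\}$. Append every $b\in\mathcal B'$ to the bracket list, with a new variable $z_b$, so that $Nb(\xi,\theta)=I_b+\theta_b$.

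Fix a point of a cell, and order $\mathbb R(U)$ by making $U$ a positive infinitesimal. If $w=0$ at this point, set $V=0$. Otherwise the first nonzero coefficient is some $W_m$ with $m\le D$, and a unique integer $e$ satisfies
$$2^eU^m\le|w|<2^{e+1}U^m.\tag{1}$$

Write $W_m=\sum_b\lambda_bb$, with dyadic coefficients fixed on the cell. Take the least $L\ge0$ such that all $2^L\lambda_b$ lie in $2^{e+2}\mathbb Z$. Let $i_b\in\{0,\dots,2^L-1\}$ be the residue of $I_b$, and put
$$a=U^mW_m-U^{m+1}\sum_b\lambda_b(z_b+i_b).$$
The element
$$\frac{w-a}{2^{e+1}U^{m+1}}\tag{2}$$
of $\mathbb R(U)$ has no pole at $U=0$. It therefore has a nearest integer $k$, which we choose even in case of a tie. Set
$$V=a+k\,2^{e+1}U^{m+1}.$$

Subdivide the cell according to whether $w=0$, the values of $m,e,(i_b),k$, and whether there is a tie. This gives countably many cells. The three additional conditions persist, with $\mathcal B$ enlarged by $\mathcal B'$, the variables $z_b$, and $1$.

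It remains to compare $V$ with the actual result on a new cell. By the sign rule, the finitely many comparisons in (1) and (2) have the same outcomes at $U=u$, outside an event whose probability tends to zero. The spacing of $\mathbb F$ in the binade of $w$ is then $2^{e+1}u^{m+1}$. Also,
$$a\big|_{U=u,\ z=\theta}=u^{m+1}\sum_b\lambda_b(I_b-i_b)$$
is an even multiple of that spacing. Hence $\mathrm{RN}(w)=V(\xi,\theta,u)$, including in case of a tie. ∎

*Proof of Theorem 5.1.* Take $T$ from Proposition 4.2 for the bracket list of Lemma 5.2. Given $\epsilon>0$, finitely many cells have total limiting probability greater than $1-\epsilon$.

On each of them, substitute the $V_j$ into the property and apply the sign rule. Up to an event of vanishing probability, the property becomes a fixed semialgebraic condition on $(\xi,\theta)$. Its probability converges by Proposition 4.2. Letting $\epsilon\to0$ proves convergence. To compute the limit, enumerate cells until their computed mass is certified to exceed $1-\epsilon$.

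For the second claim, draw a point from the limit measure. Let $EU^K$ be the lowest nonzero term of $W(\xi,U,V)$, with $K=\infty$ and $E=1$ if there is none. Apply the preceding argument to the properties $W=0$ and $W<cu^k$, for rational $c$. If $Z$ is the proposed limit variable, then $\lim\mathbb P(W<cu^k)$ lies between $\mathbb P(Z<c)$ and $\mathbb P(Z\le c)$. This implies convergence in law. ∎

## 6 Double-word multiplication

In Sections 6 and 7, scaling and symmetry let us write
$$x=x_h\in[1,2),\quad y=y_h\in[1,2),\quad x_\ell=ua,\quad y_\ell=ub,\qquad|a|,|b|\le1.$$

### 6.1 Error analysis

Put $\nu=1$ for DWTimesDW2 and $\nu=0$ for DWTimesDW3. Let $u^2e_1,u^2e_2,u^2e_3$ be the errors in computing $t_\ell,c_2,c_3$. If the computed product is $XY(1+\varepsilon u^2)$, then
$$xy\,\varepsilon=-\nu ab+e_1+e_2+e_3+O(u).\tag{3}$$
The next lemma shows that the error is asymmetric, and that a large error forces trailing zeros.

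**Lemma 6.1.**

(a) *If $xy\ge2-10u$, then $|\varepsilon|\lesssim(7+\nu)/2$. Otherwise $|e_2|+|e_3|\le3$ and $|\varepsilon|\lesssim(3+(1+\nu)|b|)/y$.*

(b) *Let $\nu=1$, and let $G$ be the least power of two with $G\ge\frac35|x_hy_h|$. Then $-5\lesssim\varepsilon\lesssim4$. If $c_3\notin8Gu^2\mathbb Z$, then $-4\lesssim\varepsilon\lesssim3$. If $c_3\notin2Gu^2\mathbb Z$, then $|\varepsilon|\lesssim3$.*

*Proof.* We always have $|e_1|\lesssim\min(1,x|b|)$, $|e_2|\le2$, $|e_3|\le4$, and $c_1\in4u^2\mathbb Z$.

Suppose $xy<2-10u$. Then $|c_1|\le u$, and $x+y\le1+xy$ gives $|c_1+c_2|\le4u$. There are three possibilities.

- If $|c_2|<u$, then $|e_2|\le\frac12$ and $|e_3|\le1$. Moreover $|e_3|\le\frac12$ unless $c_3\in2u^2\mathbb Z$.
- If $u\le|c_2|<2u$, then $|e_2|\le1$ and $c_3\in2u^2\mathbb Z$. Either $e_3=0$, or there is a tie, $|e_3|=2$ and $c_3\in8u^2\mathbb Z$.
- If $|c_2|\ge2u$, then $e_3=0$ and $c_3\in4u^2\mathbb Z$.

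This proves (a).

For (b), first let $xy\le5/3$, so that $G=1$. The list and (3) give all the lower bounds on $\varepsilon$. They also give the upper bounds when $ab\ge0$. When $ab<0$,
$$|ab|+|e_2|\lesssim\min(|xb|,|ya|)+\big||xb|-|ya|\big|\le xy.$$
Thus $\varepsilon\lesssim2+|e_3|$, which gives the upper bounds again.

If $5/3<xy<2-10u$, or if $xy>10/3$, then $|\varepsilon|\lesssim3$ directly. In the remaining range, $G=2$ and $|\varepsilon|\lesssim4$, and $|\varepsilon|\lesssim3$ unless $|e_3|>2$. In that last case $|c_1+c_2|>4u$, so $|c_2|>2u$. The sum is then a multiple of $4u^2$, the rounding is a tie, and $c_3\in16u^2\mathbb Z$. ∎

### 6.2 Extremal inputs

Let $(\xi_1,\xi_2)$ be uniform on $[1,2]^2$. Put $x_h=\mathrm{RN}(\xi_1)$ and $x_\ell=\mathrm{RN}(\xi_1-x_h)$, and define $Y$ from $\xi_2$ in the same way. Three observations verify the hypothesis of Lemma 4.4 in all our applications.

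**(S1)** If high words have the form $f_i-u\alpha_i$ with bounded $\alpha_i$, and $R$ is a product or quotient, then
$$NR(f-u\alpha)=NR(f)-\nabla R(f)\cdot\alpha+O(u).$$

**(S2)** The same formula holds for DW values $f_i-u^2\alpha_i'$, with $N^2$ in place of $N$. High words of magnitude at least $\frac12$ vanish modulo $16$ after multiplication by $N^2$.

**(S3)** If $F=f-u\alpha$, $G_h=g-u\beta\in2u\mathbb Z$ and $G_h+G_\ell=g-u^2\beta'$, then
$$N^2FG_\ell=Nf\{Ng\}+(\beta-\{Ng\})Nf-\alpha\beta-f\beta'+O(u).$$
Here $\beta-\{Ng\}$ is an integer, constant near a target where $\beta\notin\mathbb Z$.

Our targets avoid rounding boundaries and changes of binade. Each steered rounding error is therefore a continuous function of the steered quantity. A tie occurs only when adding operands whose residues are already fixed, so its error is locally constant. Unless stated otherwise, the targets for $N^2\xi_1$ and $N^2\xi_2$ are $0$.

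**Lemma 6.2.** *For every small $\epsilon>0$ and all large $p$, DWTimesDW2 has inputs with $x$ and $y$ as close as desired to $1+\epsilon$, and of each of the following types, up to $O(\epsilon)$ in the two middle columns.*

| type | $\varepsilon$ | $c_3/u$ | $N^2c_3\bmod16$ |
|---|---|---|---|
| I$_\pm$ | $-5$ | $\pm3$, with magnitude below $3$ | $0$ |
| II | $+4$ | $-2$ | $0$ |
| III | $-4$ | $+3$ | $4$ |

*Proof.* Apply Proposition 4.3 to $\xi_1,\xi_2,\xi_1\xi_2$. By (S1), the phases $N\xi_1,N\xi_2,N\xi_1\xi_2$ let us prescribe $a$, $b$ and $c=c_1/u$ in $(-1,1)$. Next fix $N^2\xi_1$ and $N^2\xi_2$.

By (S3), $N\xi_1\{N\xi_2\}$ steers $N^2x_hy_\ell$, and hence sets $e_1$. By (S2), $N^2\xi_1\xi_2$ steers
$$\Psi=N^2(c_1+x_\ell y_h+t_\ell)=N^2(XY-c_h)-ab+e_1.$$
In all three cases below, $|xb|>1$, so $e_1$ can approach either $1$ or $-1$.

*Type I.* Take $b=\pm(1-\epsilon^2)$, $a=c=\pm(1-3\epsilon)$, $e_1$ near $-1$, and $\Psi$ just below $3$. Since $u<|c_2|<2u$, rounding $c_2$ takes $\Psi$ to $2$. The final tie takes it to $0$. The four terms of (3) are approximately $-1,-1,-1,-2$.

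*Type II.* Take $b=c=-(1-\epsilon^2)$, $a$ near $-\epsilon$, $e_1$ near $1$, and $\Psi$ just above $-3$. Here $u<|c_2|<2u<|c_1+c_2|$. The two roundings give $-2$ and then $0$. The terms of (3) are approximately $0,1,1,2$.

*Type III.* Take $a=b=c=1-\epsilon^2$, $e_1$ near $-1$, and $\Psi$ just below $6$. Now $c_2>2u$, so its rounding gives $4$, and $e_3=0$. The terms of (3) are approximately $-1,-1,-2,0$. ∎

## 7 Double-word division

### 7.1 DWDivDW2

**Theorem 7.1.** *The relative error of DWDivDW2 has optimal constant $17/2$.*

*Proof.* Put
$$\rho=(x-ty)/u,\qquad s=\rho-tb,\qquad D=s+a,$$
so that $X-tY=uD$. Let $-u^2e_1$ and $-u^2e_2$ be the errors in $c_2$ and $c_3$. Let $u^2e_3,u^2e_4,u^2e_5$ be those in $\delta_\ell$, $\delta$ and the final quotient. Then $\delta=uD+u^2(e_1+e_2+e_3+e_4)$. The signed relative error, divided by $u^2$, is
$$E=\frac{Db/y+e_1+e_2+e_3+e_4+ye_5}{x}+O(u).\tag{4}$$
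We have $|\rho|\le y$ if $x\ge y$, and $|\rho|\le y/2$ otherwise. Consequently
$$|D|\lesssim D_*:=\begin{cases}y+1+x/y\ \le\ 2+x,&x\ge y,\\ y/2+1+x/y\ <\ 3,&x<y.\end{cases}$$

**Upper bound.** If $x\ge2-10u$, the six terms in the numerator of (4) are bounded by $4,1,2,2,4,4$, up to $O(u)$. Thus $|E|\lesssim17/2$.

Assume now that $x<2-10u$. Then $|c_1|,|g_\ell|,|r_\ell|\le u$, so $|e_2|,|e_3|\le1$. Also $|e_4|,|e_5|\le2$. Put $\Sigma=|e_1|+|e_2|+|e_3|+|e_4|$.

*Claim 1: $|e_1|+|e_2|\le3/2$, and hence $\Sigma\le9/2$.* If $|c_2|<u$, then $|e_1|\le\frac12$. Otherwise $c_1$ and $g_\ell$ are multiples of $2u^2$, so $e_2=0$, while $|e_1|\le1$.

*Claim 2: if $|a|\ge\frac12$ and $|tb|\ge\frac12$, then $\Sigma\le7/2$.* Both $x_\ell$ and $r_\ell$ are then multiples of $u^2$. If $e_3\ne0$, that rounding is a tie. Thus $\delta_\ell\in4u^2\mathbb Z$, and $e_4=0$. In either case $|e_3|+|e_4|\le2$.

*Claim 3: if $\Sigma>4$, then $|D|\le2+4u$.* The hypothesis forces $|c_2|<u$, $|e_2|>\frac12$ and $|e_3|>\frac12$. Hence
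$$|tb|<1,\qquad|c_1+g_\ell|>u,\qquad|x_\ell-r_\ell|>u.\tag{5}$$
Suppose that $|D|>2+4u$, and let $\sigma$ be the sign of $D$. Then $\sigma s>1+4u$ and $\sigma\rho>0$.

If $x=1$ and $\sigma=1$, then $y>1$, $0<\rho<1$ and $tb<0$. Both $ty$ and $c_h+c_2$ are below $1$. Thus $|c_1|,|g_\ell|\le u/2$, contradicting (5).

Otherwise $x'=x-2\sigma u$ is adjacent to $x$ in $\mathbb F$, and $c_h\in\{x,x'\}$.

- Suppose $c_h=x'$. Then $|\rho|\ge1$, so $y\le x$. Moreover $x>1+2u$, since otherwise $y\in\{1,x\}$ and $\rho=0$. Hence $c_h>1$ and $g_\ell=c_2$. We obtain $c_1+g_\ell=(2\sigma-s)u-e_1u^2$. Since $1+4u<\sigma s<3-2u$, this contradicts (5).
- Suppose $c_h=x$. Then $|\rho|\le1$, so $\sigma a>0$ and $\sigma c_2<0$. It follows that $g_h=x$ and $u<-\sigma c_3\le2u$. Thus $r_h=x'$ and $0\le\sigma r_\ell<u$. Since $0<\sigma x_\ell\le u$, this again contradicts (5).

This proves Claim 3.

If $x\ge y$, then $D_*\ge3$. The claims provide $k\in\{0,\frac12,1\}$ with $\Sigma\le\frac72+k$ and $|D|\lesssim D_*-k$. By (4),
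$$|E|\lesssim\frac1{y^2}+\frac{\frac92+k+(1-k)/y+2y}{x}\le\frac{17}2.$$

If $x<y$, then
$$|E|\lesssim\frac12+\frac1y+\frac1{y^2}+y|e_5|+\Sigma.$$
When $|e_5|\le1$, this is at most $8$. Otherwise $2y\lesssim|D|\lesssim y/2+2$, so $y\lesssim4/3$. If $\Sigma\le4$, the bound $17/2$ follows because the convex function $2y+y^{-1}+y^{-2}$ is at most $4$ at both ends of $[1,4/3]$. If $\Sigma>4$, Claim 3 gives $y=1+O(u)$, and (4) gives $|E|\lesssim2+\frac92+2$.

**Lower bound.** Put $q=\xi_1/\xi_2$. Use the phases
$$N\xi_1,\quad N\xi_2,\quad Nq,\quad N^2\xi_1,\quad N^2\xi_2,\quad Nq\{N\xi_2\},\quad N^2q.$$
Choose $\xi^*=(1+2\epsilon,1+\epsilon)$. By (S1), the first three phases let us prescribe $a=\rho=-b=1-2\epsilon$. Then $c_h=g_h=x$, $r_h=x-2u$, and $r_\ell$ is approximately $3\epsilon u$. Choose the target $6$ for $N^2\xi_1$, so that $N^2x_\ell\equiv6$.

The integer $N^2c_1\equiv(Ny)(Nt)$ is now fixed modulo $16$. By (S3), the sixth phase steers $N^2(c_1+ty_\ell)$, which we place just above $5/2$. Since $u/2<|c_2|<u$, rounding $c_2$ takes this residue to $3$. The tie in $c_3$ takes it to $4$. Thus $e_1$ is near $-\frac12$, and $e_2=-1$.

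The subtraction $x_\ell-r_\ell$ is exact, and its scaled residue is $6-4=2$. Since $D$ is near $3$, the rounding of $\delta$ is a tie with $e_4=-2$. By (S2), the last phase steers
$$N^2\delta/y=N^2(X/Y-t)+Db/y^2+(e_1+e_2+e_3+e_4)/y+O(u).$$
Place it just below $2$, so that $e_5$ is near $-2$. Equation (4) gives
$$E=-3-\tfrac12-1-0-2-2+O(\epsilon)=-\tfrac{17}2+O(\epsilon).\qquad∎$$

### 7.2 DWDivDW3

**Theorem 7.2.** *The relative error of DWDivDW3 has optimal constant $27/4$ with DWTimesDW3 as its final step, and $29/4$ with DWTimesDW2.*

*Proof.* With $\nu$ as in Section 6, the claimed constant is $27/4+\nu/2$.

**Upper bound.** If $y=1$, the computed reciprocal is exactly $1-y_\ell$, and the total error is at most $6u^2+O(u^3)$. Assume $y>1$. Then $m=2m_h\in[1,2)$, $m=2/y+O(u)$, and $|s_\ell|\le u/2$.

Put $\rho=(1-ty)/u$ and $d=\rho-tb$, so that $tY=1-ud$. Write
$$r_h+r_\ell=ud+u^2\eta_1,\qquad v=s_\ell+\delta_\ell+\tfrac12u^2\eta_2.$$
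The signed relative error of the reciprocal, divided by $u^2$, is
$$E_r=-d^2+\eta_1+\eta_2/m+O(u).\tag{6}$$
Here $|\eta_1|\le\frac12$, $|\eta_2|\le1$, and $|d|\lesssim1/m+m/2\le\frac32$.

Put $w=m|d|$, so that $w\lesssim1+m^2/2$. The scaled low word $b'=2m_\ell/u$ satisfies
$$|b'|=\operatorname{dist}(w,2\mathbb Z)+O(u).\tag{7}$$
This relation couples the error of the reciprocal to that of the multiplication.

We have $|\eta_2|\le\frac12$ unless $|s_\ell+\delta_\ell|>u/2$. In that exceptional case, $w$ is within $O(u)$ of $1$ or $3$.

- If $w$ is near $1$, then $|\delta_\ell|\le u^2/2$. Ties-to-even gives $|v|=|m_\ell|=u/2$, so $x_hm_\ell\in\mathbb F$. By (3) and Lemma 6.1(a), either multiplication contributes at most $4$. Since $|E_r|\lesssim5/2$, the total is at most $13/2$.
- If $w$ is near $3$, then $m=2-O(u)$, so $|\eta_2|/m\lesssim\frac12$ still holds.

We may therefore assume that $|E_r|\lesssim13/4$, and that $|\eta_2|\le\frac12$ when $w\le5/2$. If $xm\ge2-10u$, Lemma 6.1(a) gives the total $13/4+(7+\nu)/2$, as required. Otherwise the total is at most
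$$d^2+\frac12+\frac{|\eta_2|+3+(1+\nu)|b'|}{m}+O(u).$$
Using (7), we bound this in four ranges.

- For $w\le1$, it is at most $6+\nu$.
- For $1\le w\le\frac32$, it is at most the convex function $w^2+4+(1+\nu)(2-w)$, whose endpoint values are $6+\nu$ and $27/4+\nu/2$.
- For $\frac32\le w\le\frac52$, it is at most $\frac94+4+(1+\nu)/2=27/4+\nu/2$.
- For $w\ge\frac52$, we have $\sqrt3\lesssim m$, and it is at most $\frac{11}4+6/\sqrt3<\frac{27}4$.

**Lower bound.** Put $\mu=2/\xi_2$, and apply Proposition 4.3 to $\xi_1,\mu,\xi_2,\xi_1\mu$. Choose the target $\xi_1=\mu=1+\epsilon$. By (S1), the four first-order phases let us prescribe
$$b=-(1-\epsilon^2),\qquad\rho=1-3\epsilon,\qquad a=c=-(1-\epsilon),$$
where $uc$ is the low word of $\mathrm{TwoProd}(x,m)$. Then $|tb|>\frac12$, $d=\frac32+O(\epsilon)$, and $b'=-\frac12-\epsilon+O(\epsilon^2)$.

After fixing $N^2\xi_1$ and $N^2\xi_2$, use the following phases in order.

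1. $N\mu\{N\xi_2\}$ steers $2N^2ty_\ell$, by (S3). It brings $\eta_1$ near $-\frac12$.
2. $N^2\mu$ steers $2N^2(s_\ell+\delta_\ell)$, by (S2) and (6). It brings $\eta_2$ near $-\frac12$.
3. $N\xi_1\{N\mu\}$ steers $2N^2x_hm_\ell$, by (S3). In the product of $X$ by $2(m_h+m_\ell)$, it brings $e_1$ near $-\frac12$.
4. $N^2\xi_1\mu$ steers the quantity $\Psi$ of Lemma 6.2 for that product. Here $|c_2|$ is near $3u/2$, and $|c_3|$ is near $5u/2$. Placing $\Psi$ just below $3$ brings $e_2+e_3$ near $-3$.

By (3) and (6), the total is
$$-\tfrac94-\tfrac12-\tfrac12-\tfrac\nu2-\tfrac12-3+O(\epsilon)=-\Big(\tfrac{27}4+\tfrac\nu2\Big)+O(\epsilon).\qquad∎$$

In both theorems, Lemma 4.4 gives more than existence. For each $\epsilon$, the proportion of inputs within $\epsilon$ of the optimal constant stays bounded away from zero as $p$ grows.

## 8 Complex double-word multiplication and division

Each component of a complex product is a sum $S=P+Q$ of two real products. Following [1], we compute both with DWTimesDW2, normalized or not, and add them with one of the three additions. This gives six modes. Put $\kappa=(|P|+|Q|)/|S|$. The *scaled error* is the absolute error divided by $|P|+|Q|$, which is the relative error divided by $\kappa$.

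### 8.1 Worst case over all inputs

**Theorem 8.1.** *The scaled error has the optimal constants $C$ given in the last column below.*

| addition | products | largest found in [1] | bound in [1] | optimal $C$ |
|---|---|---|---|---|
| Sloppy | normalized | 7.77 | 8 | **8** |
| Accurate | normalized | 6.85 | 8 | **7** |
| Madd | normalized | 6.41 | 7 | **13/2** |
| Sloppy | unnormalized | 10.78 | 12 | **11** |
| Accurate | unnormalized | 8.85 | 10 | **9** |
| Madd | unnormalized | 6.41 | 8 | **7** |

*Proof.* **Upper bounds.** Denote the computed products by $(x_h,x_\ell)$ and $(y_h,y_\ell)$. Scale them so that $M=|x_h|+|y_h|\in[1,2)$. Then $|s_\ell|\le u$. Errors below are in units of $u^2$, and $K$ is a sufficiently large constant. By Lemma 6.1, it suffices to bound the addition error by $(C-5)M+O(u)$.

Put $\ell=|x_\ell+y_\ell|/u$. For normalized products, set $o=1$. Then $\ell\le M$.

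For unnormalized products, set $o=3$ and $F=\operatorname{ufp}(x_h)+\operatorname{ufp}(y_h)$. The inequality $x+y\le1+xy$ for significands gives $|c_3|\le u(2\operatorname{ufp}(c_h)+|c_h|)(1+O(u))$. Hence
$$\ell\lesssim2F+M\le3M.$$
Since $F\le M$ is a sum of at most two powers of two, $M<\frac54$ implies $F\le\frac98$, and $M<\frac32$ implies $F\le\frac54$. Therefore
$$M<\tfrac54-Ku\ \Rightarrow\ \ell\le\tfrac72,\qquad M<\tfrac32-Ku\ \Rightarrow\ \ell\le4.\tag{8}$$

*Sloppy.* For $o=1$, the two errors are at most $1$ and $2$. For $o=3$, they are at most $2$ and $4$ when $\ell\le4$. When $\ell>4$, they total at most $8$, and $4/3\lesssim M$, so $8\lesssim6M$.

*Accurate.* Put $g=o+1$. We must prove the bound $gM$. The first error is at most $g$, and the second at most $|v_\ell|/u+O(u)$. If $M\ge2-Ku$, the total $g+2$ suffices.

Otherwise $|v_\ell|\le u$. The total $g+1$ suffices if $M\ge1+1/g-Ku$. The total is at most $g/2+1\le g$ if $|s_\ell+t_h|\le gu$.

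In the remaining case, $|t_h|\le(g-\frac12)u$, by $\ell\le M$ or by (8). Hence $|s_\ell|>u/2$ and $1\le|s_h|\le\frac32$. Both numbers $s_h\pm gu$ belong to $\mathbb F$, so
$$|v_\ell|/u\le|c|/u-g\lesssim o(M-1).$$
The total is again at most $gM+O(u)$.

*Madd.* The two errors are at most $1$ and $2$, which suffices if $M\ge2-Ku$. Otherwise $|v_\ell|\le u$. If $|c|<u$ or $|t_h|<u$, the errors are at most $\frac12$ and $1$.

Suppose that $|c|,|t_h|\ge u$. Then $|s_h|\ge1$, and $c$ and $v_\ell$ are multiples of $2u^2$. The second rounding is exact unless $|c+v_\ell|>2u$. That requires $|c|>u$, hence $|t_\ell|>u^2$ and $\ell>2$. It cannot happen for normalized products.

For unnormalized products, the total $3$ suffices if $M\ge\frac32-Ku$. Otherwise (8) gives $|t_\ell|\le2u^2$. The only inexact case is then $c=\pm(u+2u^2)$ and $v_\ell=\pm u$, with equal signs. Their sum rounds to $\pm2u$, and the total error is $(|s_\ell+t_\ell|-u)/u^2\le2$.

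**Lower bounds.** Fix a small power of two $\tau$, and take $\epsilon$ much smaller than $\tau$. Choose $P$ of type I$_+$ in Lemma 6.2, except for unnormalized Madd, where we use I$_-$. Its low word $x_\ell$ is a multiple of $16u^2$. It lies within $O(\epsilon u)$ of $ou$, or of $-3u$ for type I$_-$.

Any DW number is its own computed product with $1$, so we may choose $Q=(y_h,y_\ell)$ freely. Take $y_h\in[\tau,2\tau)$ with $x_h+y_h\equiv u\pmod{4u}$. Then $s_h\in4u\mathbb Z$ and $s_\ell=u$. Choose $y_\ell$ according to the following table. It is a multiple of $\tau u^2$ of magnitude below $\tau u/2$, so $Q$ is a DW number.

| mode | $x_\ell+y_\ell$ | decisive tie | addition error |
|---|---|---|---|
| Sloppy, normalized | $u+(3-\tau)u^2$ | $2u+2u^2\mapsto2u$ | $-3+\tau$ |
| Accurate, normalized | $u+2u^2$ | $2u+2u^2\mapsto2u$ | $-2$ |
| Madd, normalized | $u-(\frac52+\tau)u^2$ | $2u-3u^2\mapsto2u-4u^2$ | $-\frac32+\tau$ |
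| Sloppy, unnormalized | $3u+(6-\tau)u^2$ | $4u+4u^2\mapsto4u$ | $-6+\tau$ |
| Accurate, unnormalized | $3u+4u^2$ | $4u+4u^2\mapsto4u$ | $-4$ |
| Madd, unnormalized | $-3u+2u^2$ | $2u+2u^2\mapsto2u$ | $-2$ |

In the last row, two earlier ties give $t_h=-3u$, $t_\ell=2u^2$ and $v_\ell=u$. In every row, the product error is $-5+O(\epsilon)$, and $|P|+|Q|=1+O(\tau)$. Letting $\tau\to0$ completes the proof. ∎

### 8.2 Ill-conditioned inputs

The *optimal coefficient* of a mode is the least $\alpha$ for which its relative error is bounded by $(\alpha\kappa+\beta)u^2+O(\kappa u^3)$ for some constant $\beta$. The coefficients obtained in [1] range from $5$ to $12$.

**Theorem 8.2.** *The optimal coefficient is $6$ for sloppy addition of unnormalized products. It is $9/2$ in the other five modes, and also if the two computed products are added exactly.*

*Proof.* **Upper bounds.** By Theorem 8.1, inputs with $\kappa<20$ can be absorbed into $\beta$. Assume $\kappa\ge20$. Then $P$ and $Q$ have opposite signs, and the smaller magnitude is at least $19/21$ of the larger.

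Scale so that $\Pi=\max(|P|,|Q|)\in[1-Ku,2-2Ku)$, with $K$ a large constant. Lemma 6.1(b) applies to both products with $G\ge1$. Their combined error, in units of $u^2$, is at most
$$\Pi\,|\varepsilon_P-\varepsilon_Q|+O(|S|),\qquad\text{where}\quad|\varepsilon_P-\varepsilon_Q|\lesssim9.$$

Sterbenz's lemma gives $s_\ell=0$. Accurate and Madd then commit a single rounding error, on $t_\ell+v_\ell$. It is $O(|S|+u)$ in the same units.

Sloppy commits a single rounding error, on $x_\ell+y_\ell$.

- For normalized products, $|x_\ell+y_\ell|\le2u$. The error is at most $1$, and it vanishes if both low words are multiples of $2u^2$. Normalization does not affect this divisibility. If it fails, Lemma 6.1(b) gives $|\varepsilon_P-\varepsilon_Q|\lesssim8$. The total is therefore at most $9\Pi+O(|S|+u)$.
- For unnormalized products, $|x_\ell+y_\ell|\le8u$. The error is at most $4$, and it vanishes if both low words are multiples of $8u^2$. Otherwise $|\varepsilon_P-\varepsilon_Q|\lesssim8$. The total is therefore at most $12\Pi+O(|S|+u)$.

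Since $2\Pi=(\kappa+1)|S|$, the upper bounds follow.

**Lower bounds.** Take $P$ of type I$_+$ with parameter $\epsilon$, and $-Q$ of type II with parameter $2\epsilon$. Then $\kappa$ has order $1/\epsilon$, and $|P|+|Q|=2+O(\epsilon)$. Both low words are multiples of $16u^2$, so every addition algorithm is exact. The total error is $-9+O(\epsilon)$.

For unnormalized Sloppy, take $P$ of type III instead. The product errors total $-8+O(\epsilon)$. The low words sum to approximately $5u$, with scaled residue $4$ modulo $16$. This tie contributes $-4$, giving $-12+O(\epsilon)$. In both cases, let $p\to\infty$ and then $\epsilon\to0$. ∎

### 8.3 Complex division

Complex division in [1] computes each numerator as above. It forms the denominator from two squares with Sloppy, and then applies DWDivDW2 or DWDivDW3. There are twelve modes.

**Corollary 8.3.** *In every mode of complex division, the optimal coefficient of the numerator's condition number is the one given by Theorem 8.2. Moreover, each component has relative error at most*
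$$(C\kappa+C_{\rm den}+C_{\rm div})u^2+O(\kappa u^3).$$
*Here $C$ is given by Theorem 8.1, $C_{\rm den}$ is $6$ with normalization and $9$ without it, and $C_{\rm div}$ is $17/2$ or $29/4$.*

*Proof.* To the stated order, the signed relative error is that of the numerator, minus that of the denominator, plus that of the real division. The last two are $O(u^2)$ independently of $\kappa$. This proves the first assertion.

The squares have relative error at most $3u^2+O(u^3)$ and, when unnormalized, overlap parameter at most $3+O(u)$ [1]. The Sloppy case in the proof of Theorem 8.1 uses only this overlap bound. Their addition therefore contributes at most $3u^2$ or $6u^2$. Theorems 7.1, 7.2 and 8.1 give the other terms. ∎

At $\kappa=1$, the largest bound in [1] falls from $37$ to $28.5$, and the smallest from $22.8$ to $19.75$. We do not claim that these values are optimal.

## 9 Related work

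### 9.1 Error bounds for double-word arithmetic

Joldes, Muller and Popescu [2] established the reference bounds for the real operations. Muller and Rideau [3] formalized them and obtained, among other improvements, the bound $5u^2$ that Lemma 6.1 refines. Zhang and Aiken [4] introduced Madd and automated the analysis of addition networks. Yang et al. [5] studied overlapping inputs and argued that sloppy addition is adequate after a multiplication, an argument developed for complex arithmetic in [1]. Theorem 8.2 determines the exact cost of that choice in the coefficient of $\kappa$.

Asymptotic optimality is usually proved with explicit inputs parametrized by the precision. Jeannerod, Louvet, Muller and Plet [12] designed a symbolic arithmetic for checking such families. Lemma 5.2 shares the idea of rounding with a symbolic precision, but applies it to random inputs.

### 9.2 Distribution of rounding errors

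Constantinides, Dahlqvist, Rakamarić and Salvia [13] derive the distribution of a single floating-point rounding error and its high-precision limit. Guihéneuf [14, Chapter 9], following Flockermann in dimension one, proves joint equidistribution for discretizations of generic linear maps on a fixed grid. These results do not treat the rounding of quantities that are themselves rounding errors. We know of no published limit theorem that covers error-free transformations and all orders in $u$.

### 9.3 Generalized polynomials

Håland [9] studied the equidistribution of nested fractional parts. Bergelson and Leibman [8] showed that bounded generalized polynomials can be represented on nilmanifolds, and Step 1 of Proposition 4.2 is a direct version of their idea. Step 2 follows the factorization scheme of Green and Tao [6]. Lemma 4.1 is close to the theorems on dilated curves of Björklund and Fish [10] and of Kra, Shah and Sun [11]. What is added here is the exact reduction of floating-point programs to these objects, including variable exponents, cancellations and ties, and its use to determine worst cases.

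## 10 Conclusion

The nested rounding errors of multiword arithmetic have a precise asymptotic structure. At depth two, it determines the optimal constants of DW division and complex DW multiplication, and the optimal coefficient of the condition number in complex DW division. At arbitrary depth, it gives a limit law for every regular program.

Several questions remain open. We have not determined the optimal constants of complex division for bounded $\kappa$. Our lower bounds hold for all sufficiently large precisions, but we give no rate of convergence, so they do not specify the maximum at $p=24$ or $p=53$. Finally, Theorem 5.1 does not cover square roots or division by pure rounding noise.
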